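\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\WW{\mathcal{W}}
\def\ZZ{\mathcal{Z}}
\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}
\def\SSS{\mathcal{S}}
\def\PP{\mathbb{P}}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{A Short Convergence Proof for Variable-Horizon MPC\\ with Adaptive Terminal Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees of the robust variable-horizon model predictive controller of Quartullo, Bianchini, Garulli and Giannitrapani, for linear systems with bounded additive disturbances. The initial problem is assumed feasible, and minima are assumed attained. Each solution is read as a feedback plan with a deadline, and recursive feasibility follows by keeping that plan. Under the original condition on the weights and the acceptance threshold, the triangle inequality gives the cost decrease and the completion time. A set-valued invariant gives the bound on the final error when the disturbance set contains the origin. The original proof uses this last hypothesis tacitly, and a scalar example shows that it cannot be dropped.
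\end{abstract}

\section{Introduction}
In Variable-Horizon Model Predictive Control (VH-MPC), the controller chooses both the inputs and the time at which the maneuver should end. The analysis of such a controller under disturbances must show that its optimization problems remain solvable, that the maneuver does end, and that it ends near the target.

Richards and How \cite{richards} obtained these guarantees for a prescribed target set, by combining a variable horizon with constraint tightening. Further robustness results are in Shekhar's thesis \cite{shekhar}. Recent applications of robust variable or shrinking horizons include orbital rendezvous \cite{iskender} and helicopter landing \cite{schitz}.

Quartullo, Bianchini, Garulli and Giannitrapani \cite{atcs} replaced the prescribed set with an \emph{adaptive terminal constraint}. Their controller aims exactly at a moving target, and enlarges the terminal set only when exact interception does not lower the cost enough. They prove recursive feasibility and a uniform cost decrease \cite[Theorem~1]{atcs}, and deduce bounds on the completion time and the final error \cite[Theorem~2]{atcs}. Their proof writes down perturbed state and input sequences, checks each constraint in turn, and then expands the last terminal set as a sum over past steps. The scheme has since been developed for output feedback \cite{output} and for docking with a rotating target \cite{docking}.

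A different way to establish feasibility is to reason about \emph{feedback policies}. The parametrization $u=Kx+c$ is used by Chisci, Rossiter and Zappa \cite{chisci}, and general affine policies are treated by Goulart, Kerrigan and Maciejowski \cite{goulart}. It is a standard principle of this literature that the tail of a robustly admissible policy is admissible. Bujarbaruah, Rosolia, St\"urz and Borrelli \cite[proof of Theorem~1]{bujarbaruah} apply it with an optimized horizon and a fixed invariant terminal set.

In this paper, both theorems of \cite{atcs} are proved from that principle and one invariant, with no change to the controller. The principle removes the constraint-by-constraint verification and all manipulation of Pontryagin differences. The invariant bounds the sum of the terminal set and the error set over the remaining horizon, and removes the expansion over past steps. The contribution is this simplification: the algorithm and its guarantees belong to \cite{atcs}, and the policy viewpoint to the works above. The hypotheses are those used in \cite{atcs}, namely initial feasibility, existence of minimizers and, for convergence, the tuning $\lambda=\bar\lambda>0$ in \eqref{eq:lambda}. The final-error bound also needs the origin to lie in the disturbance set. This is left implicit in \cite{atcs}, and the bound is false without it. All theorem numbers and comparisons of proofs refer to the October 2024 preprint of \cite{atcs}.

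Section~\ref{sec:PF} states the optimization problem and rewrites it in terms of plans. Section~\ref{sec:algo} contains the algorithm and the proofs. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}
We write $\mathcal{A}\oplus\mathcal{B}=\{a+b: a\in\mathcal{A},\,b\in\mathcal{B}\}$ for the Minkowski sum and $\mathcal{A}\ominus\mathcal{B}=\{a: a+b\in\mathcal{A}\text{ for all }b\in\mathcal{B}\}$ for the Pontryagin difference. Arbitrary fixed norms on the state and input spaces are both denoted by $\|\cdot\|$, and $\lfloor\cdot\rfloor$ is the floor function.

\section{Problem Formulation}\label{sec:PF}
The plant is
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\WW,
\end{equation}
where $\WW\subset\mathbb{R}^n$ is nonempty and bounded. It has to intercept a known trajectory $r(k)$ under the constraints $x(k)\in\XX(k)\subseteq\mathbb{R}^n$ and $u(k)\in\UU(k)\subseteq\mathbb{R}^m$. These sets are convex in \cite{atcs}, but convexity will not be used. Fix a gain $K$ for which $A_K=A+BK$ is Schur, and define the error sets
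\begin{equation}\label{eq:S}
\SSS(0)=\{0\},\qquad \SSS(j+1)=\SSS(j)\oplus A_K^j\WW .
\end{equation}
Given weights $\gamma_z,\gamma_v\geq0$ and a terminal set $\ZZ_f$, problem $\PP_k(x(k),\ZZ_f)$ is to minimize
\begin{equation}\label{eq:cost}
J=N+\gamma_z\sum_{j=0}^{N}\|z(j)-r(k+j)\|+\gamma_v\sum_{j=0}^{N-1}\|v(j)\|
\end{equation}
over integers $N\geq1$ and nominal sequences $v,z$, subject to
\begin{subequations}
\begin{align}
&z(0)=x(k),\quad z(j+1)=Az(j)+Bv(j), && 0\leq j<N,\label{eq:dyn}\\
&z(j)\in\XX(k+j)\ominus\SSS(j), && 0<j<N,\label{eq:state}\\
&v(j)\in\UU(k+j)\ominus K\SSS(j), && 0\leq j<N,\label{eq:input}\\
&z(N)\in\{r(k+N)\}\oplus\ZZ_f.\label{eq:term}
\end{align}
\end{subequations}

A \emph{plan} at time $k$ consists of a deadline $T>k$ and feedback laws
\[
u=Kx+c(t),\qquad k\leq t<T.
\]
A \emph{run} of the plan is a trajectory of \eqref{eq:sys} from $x(k)$ under these laws and some disturbances $\omega(0),\omega(1),\ldots\in\mathbb{R}^n$. A triple $(N,v,z)$ satisfying \eqref{eq:dyn} is the undisturbed, or \emph{nominal}, run of exactly one plan, given by $T=k+N$ and $c(k+j)=v(j)-Kz(j)$. We identify the triple with this plan.

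The deviation of a run from $z$ obeys $e(0)=0$ and $e(j+1)=A_Ke(j)+\omega(j)$. Hence the state and input of the run at time $k+j$ are
\begin{equation}\label{eq:run}
z(j)+e(j)\quad\text{and}\quad v(j)+Ke(j),\qquad e(j)=\sum_{i=0}^{j-1}A_K^{j-1-i}\omega(i).
\end{equation}
As the disturbances range over $\WW$, the vector $e(j)$ ranges over exactly $\SSS(j)$. By the definition of $\ominus$, constraints \eqref{eq:state}--\eqref{eq:input} therefore hold if and only if the plan is \emph{safe}: every run with disturbances in $\WW$ has its state in $\XX(t)$ for $k<t<T$ and its input in $\UU(t)$ for $k\leq t<T$.

\section{VH-MPC with Adaptive Terminal Constraints}\label{sec:algo}
The controller of \cite{atcs} depends on a threshold $\lambda>0$. The cost, horizon and sequences of the solution that it adopts at step $k$ are denoted by $J_k^*$, $N_k^*$, $v_k^*$ and $z_k^*$.

\begin{alg}[\cite{atcs}]\label{alg:control}
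At each step $k=0,1,\ldots$, take one of two branches.
\begin{itemize}
\item[(C1)] If $k=0$, or if $\PP_k(x(k),\{0\})$ is feasible with optimal cost at most $J_{k-1}^*-\lambda$, adopt a minimizer of $\PP_k(x(k),\{0\})$. Set $\ZZ_{f,k}=\{0\}$ and $\bar N\gets N_k^*$.
\item[(C2)] Otherwise, leave $\bar N$ unchanged, set
\begin{equation}\label{eq:Zf}
\ZZ_{f,k}=\ZZ_{f,k-1}\oplus A_K^{N_{k-1}^*-1}\WW,
\end{equation}
and adopt a minimizer of $\PP_k(x(k),\ZZ_{f,k})$ restricted to $N\leq N_{k-1}^*-1$.
\end{itemize}
Apply $u(k)=v_k^*(0)$. If $N_k^*=1$, stop and return $\bar N$. The completion time is then $N_{ct}=k+1$.
\end{alg}

Here, as in \cite{atcs}, the algorithm presupposes that its feasible problems have minimizers. Ties may be broken arbitrarily. Minimizers exist, for example, if $\XX(k)$ is closed and $\UU(k)$, $\WW$ are compact: since $J\geq N$, only finitely many horizons compete, and each has a compact feasible set.

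\begin{assum}\label{assum:P0}
The constraints of $\PP_0(x(0),\{0\})$ admit a solution.
\end{assum}

The first result is \cite[Theorem~1]{atcs}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{assum:P0}, the following hold for every disturbance sequence in $\WW$.
\begin{enumerate}
\item[(i)] At each step $k$ of Algorithm~\ref{alg:control}, problem $\PP_k(x(k),\ZZ_{f,k})$ is feasible, including the horizon restriction in branch (C2).
\item[(ii)] If
\begin{equation}\label{eq:lambda}
\bar\lambda=1-\sup_{w\in\WW}\sum_{j=0}^{\infty}\Bigl(\gamma_z\|A_K^jw\|+\gamma_v\|KA_K^jw\|\Bigr)>0
\end{equation}
and $\lambda=\bar\lambda$, then $J_{k+1}^*\leq J_k^*-\bar\lambda$ for any two consecutive steps.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Step $0$ is covered by Assumption~\ref{assum:P0}. Suppose that step $k$ adopts the plan $(N,v,z)$ and does not stop, so that $N\geq2$. Put $w=w(k)$. At time $k+1$, \emph{keep the plan}, that is, its deadline and its remaining feedback laws.

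The plant has just followed this plan for one step, so every run from $x(k+1)$ is the tail of a run from $x(k)$ with $\omega(0)=w$. Hence the plan is still safe. Its new nominal run is the tail of the run with $\omega=(w,0,\ldots,0)$, for which \eqref{eq:run} gives
\begin{equation}\label{eq:impulse}
e(j)=A_K^{j-1}w,\qquad 1\leq j\leq N.
\end{equation}
Thus the horizon drops to $N-1$ and the nominal endpoint moves by $A_K^{N-1}w$, a displacement that \eqref{eq:Zf} allows. So the kept plan is feasible for (C2) at step $k+1$. Branch (C1) is taken at that step only if its own problem is feasible.

(ii) In branch (C1), the claim is the acceptance test. In branch (C2), $J_{k+1}^*$ is at most the cost of the kept plan. That cost is obtained from \eqref{eq:cost} by subtracting $1$, deleting the terms with $j=0$, and adding $e(j)$ to $z(j)$ and $Ke(j)$ to $v(j)$. By the triangle inequality and \eqref{eq:impulse},
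\[
J_{k+1}^*\leq J_k^*-1+\sum_{j=1}^{N}\Bigl(\gamma_z\|e(j)\|+\gamma_v\|Ke(j)\|\Bigr)\leq J_k^*-\bar\lambda.\qedhere
\]
\end{proof}

The second result is \cite[Theorem~2]{atcs}, with its hypotheses written out.

\begin{thm}\label{thm:Nbar}
Under Assumption~\ref{assum:P0}, let $\lambda=\bar\lambda>0$. For every disturbance sequence in $\WW$, Algorithm~\ref{alg:control} stops with $N_{ct}\leq\lfloor J_0^*/\bar\lambda\rfloor$. If $0\in\WW$, the returned value $\bar N$ satisfies
\[
x(N_{ct})\in\{r(N_{ct})\}\oplus\SSS(\bar N).
\]
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main}, every step $k$ that is reached can be carried out and satisfies $\bar\lambda\leq1\leq J_k^*\leq J_0^*-k\bar\lambda$. Hence $k+1\leq J_0^*/\bar\lambda$, which proves the first claim.

For the second, we show that after every step, with the current value of $\bar N$,
\begin{equation}\label{eq:inv}
\ZZ_{f,k}\oplus\SSS(N_k^*)\subseteq\SSS(\bar N).
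\end{equation}
Branch (C1) makes the two sides equal. Branch (C2) keeps the right side and cannot enlarge the left side. Indeed, the sets $\SSS(j)$ are nondecreasing because $0\in\WW$, so \eqref{eq:Zf} and \eqref{eq:S} give
\begin{align*}
\ZZ_{f,k}\oplus\SSS(N_k^*)&\subseteq\ZZ_{f,k-1}\oplus A_K^{N_{k-1}^*-1}\WW\oplus\SSS(N_{k-1}^*-1)\\
&=\ZZ_{f,k-1}\oplus\SSS(N_{k-1}^*).
\end{align*}
At the last step, $N_k^*=1$ and $x(N_{ct})=z_k^*(1)+w(k)$. By \eqref{eq:term} and \eqref{eq:inv}, the final error $x(N_{ct})-r(N_{ct})$ lies in $\ZZ_{f,k}\oplus\SSS(1)\subseteq\SSS(\bar N)$.
\end{proof}

\begin{rem}
The nominal run of the kept plan coincides with the candidate of \cite{atcs}, and its cost is bounded by the same triangle inequality. In \cite{atcs}, its feasibility takes five computations: one for the dynamics, two chains of Pontryagin differences for the states and inputs, and two cases for the terminal constraint. Here the first three are unnecessary, because a tail of a run is a run, and the last two are the single value $j=N$ in \eqref{eq:impulse}. Similarly, \eqref{eq:inv} avoids locating the last use of (C1) and tracking the powers of $A_K$ accumulated since then. It also explains the update \eqref{eq:Zf}, which moves the last summand of $\SSS(N_{k-1}^*)$ into the terminal set.
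\end{rem}

\begin{rem}\label{rem:origin}
The proof of the final inclusion uses only that $\SSS(0)=\{0\}$, that the sets $\SSS(j)$ are nondecreasing, and that $\SSS(j)\oplus A_K^j\WW\subseteq\SSS(j+1)$. The sets $\SSS_0(j)$ defined by \eqref{eq:S} with $\WW\cup\{0\}$ in place of $\WW$ always have these properties. Hence, if $0\notin\WW$, the same algorithm still achieves $x(N_{ct})\in\{r(N_{ct})\}\oplus\SSS_0(\bar N)$.
\end{rem}

\subsection{The Minimum-Time Case}
Taking both weights equal to zero recovers \cite[Corollaries~1 and~2]{atcs}.

\begin{cor}
Under Assumption~\ref{assum:P0}, let $\gamma_z=\gamma_v=0$ and $\lambda=1$. Then Algorithm~\ref{alg:control} is recursively feasible, $N_{k+1}^*\leq N_k^*-1$ for consecutive steps, and $N_{ct}\leq N_0^*$. If $0\in\WW$, then also $x(N_{ct})\in\{r(N_{ct})\}\oplus\SSS(\bar N)$.
\end{cor}

\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:Nbar} with $J_k^*=N_k^*$ and $\bar\lambda=1$.
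\end{proof}

\section{Numerical Example}\label{sec:example}
The condition $0\in\WW$ holds in both case studies of \cite{atcs}, and it is what justifies the last inclusion in the proof of \cite[Theorem~2]{atcs}. The following example shows that no proof can dispense with it, even for convex sets.

Take a scalar plant with
\[
A=\tfrac12,\quad B=1,\quad K=0,\quad \XX(k)=\mathbb{R},\quad \UU(k)=\{0\},\quad \WW=\{4\},
\]
and let $\gamma_z=\gamma_v=0$, $\lambda=\bar\lambda=1$ and $x(0)=0$. The reference is $r(1)=r(2)=1$, and $r(k)=0$ at all other times.

At step $0$, the only nominal run is $z\equiv0$, so $\bar N=N_0^*=3$. At step $1$, we have $x(1)=4$, and the only nominal run is $z(j)=4\cdot2^{-j}$. It never equals $r(1+j)$, so branch (C2) is taken with $\ZZ_{f,1}=A_K^2\WW=\{1\}$. Since $z(1)=2=r(2)+1$, we get $N_1^*=1$. The algorithm stops with $N_{ct}=2$ and $x(2)=6$, and
\[
x(2)-r(2)=5\notin\{7\}=\SSS(\bar N).
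\]
In agreement with Remark~\ref{rem:origin}, the error does belong to $\SSS_0(3)=\{0,1,\ldots,7\}$.

\section{Conclusions}\label{sec:conclusions}
The guarantees of VH-MPC with adaptive terminal constraints rest on two facts. First, a safe plan remains safe after it has been followed for one step, and its nominal run changes by a single impulse response. This gives recursive feasibility and, when $\lambda=\bar\lambda>0$, the cost decrease and the completion time. Second, when $0\in\WW$, the set $\ZZ_{f,k}\oplus\SSS(N_k^*)$ cannot grow between resets of the terminal set. This gives the bound on the final error.

\end{document}
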